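# Nonparametric Survival Estimation When Events Are Adjudicated by Precedent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the conditional expert Kaplan–Meier estimator treats the expert's judgments as independent. We ask what happens when the expert examines only a fraction $p_0$ of the recorded events and settles each of the others like the most similar earlier case. With $k$ covariates, the estimator is consistent for every $p_0>0$, but its limit theory has two phase transitions. Above $1/2$, the classical rate survives with a larger variance. Between $1/(2k+2)$ and $1/2$, the limit is still Gaussian, but the rate is slower and the kernel enters through a Riesz energy. Below $1/(2k+2)$, the error multiplied by $n^{p_0}$ converges in probability to a random curve that depends on neither kernel nor bandwidth. We prove functional limit theorems in all cases, including both critical points, and determine the best rate of the estimator.

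**MSC:** 62N02, 62G08, 60F17, 60D05.

**Keywords:** right-censoring, expert information, nearest-neighbour tree, reinforcement, weak convergence.

## 1. Introduction

A recorded loan default or claim closure need not be a true event, and an expert is often asked to decide which records to believe. Bladt and Furrer [7] inserted such judgments into the Kaplan–Meier estimator. Bladt and Dinesen [6] added covariates, following Beran [4], and proved functional consistency and weak convergence. Their main example of an imperfect expert is informed with probability $p_0$ and otherwise accepts the record. This leaves a bias that does not vanish with the sample size.

Both papers assume that the judgments are mutually independent. An adjudicator who cannot examine a file has an obvious alternative to accepting it, however: look up the most similar earlier file and decide in the same way. That earlier decision may itself have been copied. Does following precedent remove the bias, and what does it cost?

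We show that the bias disappears for every $p_0>0$, and we determine the cost. With $k$ covariates, and apart from logarithmic factors at the two thresholds, the best rate of the estimator is $n^{-e}$, where

$$
e=\min\Big\{p_0,\ \frac{4p_0}{3+2p_0(k+1)},\ \frac{2}{k+4}\Big\}. \tag{1}
$$

Each branch has its own functional limit theorem. The transitions occur at $p_0=1/(2k+2)$ and $p_0=1/2$. They are distinct because the estimator is cumulative in time but local in the covariates.

The closest earlier result is due to Bertoin [5]. He studied empirical processes in which an observation is either new or a copy of a *uniformly chosen* predecessor, and found a single transition, at $1/2$. We use his reduction to squared cluster sizes, which builds on the percolation description of the elephant random walk by Kürsten [9]. For learners retrained on their own output, Wang, Niu and Li [14] obtain a rate exponent equal to the minimum of the baseline exponent and the fraction of real data. The middle branch of (1) has no counterpart in either work, and it is strictly smaller than that minimum. In classical nearest-neighbour imputation [8] the donors are respondents, so no chains of copies arise.

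The precedents form an on-line nearest-neighbour tree [11, 12], and inheritance of colours along this tree is studied in [1, 3]. Our backward exploration and displacement bound adapt the excluded area process of Aldous [1]. The new ingredients are the exact tail of the probability that two judgments share a source, and a law of large numbers for the clusters seen through a kernel window.

Section 2 describes the model. Section 3 gives consistency and rates, Section 4 gives the limit theorems, and Section 5 concludes. Proofs are collected in the appendices.

## 2. The conditional expert Kaplan–Meier estimator under precedent

### 2.1. Preliminaries

We use the setting of [6]. Let $X$, $Y$ and $C$ be the event, contamination and censoring times, and let $\boldsymbol Z\in\mathbb R^k$, $k\ge1$, have density $g$. We observe iid copies of

$$
W=X\wedge Y\wedge C,\qquad \delta=1_{(W=X\wedge Y)},\qquad \boldsymbol Z .
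$$

The targets are the distribution function $F(\cdot|\boldsymbol z)=1-\bar F(\cdot|\boldsymbol z)$ and cumulative hazard $\Lambda(\cdot|\boldsymbol z)$ of $X$ given $\boldsymbol Z=\boldsymbol z$. Given judgments $\eta_i\in\{0,1\}$ and weights $K_i=b_n^{-k}K((\boldsymbol Z_i-\boldsymbol z)/b_n)$, the expert estimators are

$$
\Lambda^{(n)}_\dagger(t|\boldsymbol z)=\sum_{i\le n}\frac{\eta_iK_i1_{(W_i\le t)}}{\sum_{j\le n}K_j1_{(W_j\ge W_i)}},\qquad
1-\mathbb F^{(n)}_\dagger(t|\boldsymbol z)=\prod_{s\le t}\big(1-\Delta\Lambda^{(n)}_\dagger(s|\boldsymbol z)\big).
$$

Let $f$ be the sub-density of $(W,\boldsymbol Z)$ on $\{\delta=1\}$, and put

$$
p(w,\boldsymbol v)=P(W=X\mid\delta=1,W=w,\boldsymbol Z=\boldsymbol v),\qquad
y(w,\boldsymbol v)=g(\boldsymbol v)P(W\ge w\mid \boldsymbol Z=\boldsymbol v).
$$

**Assumptions 2.1.**

1. $X$ and $Y\wedge C$ are independent given $\boldsymbol Z$.
2. $f$ vanishes outside $D=[0,\tau]\times S$, where $S$ is compact and convex with $\boldsymbol z$ in its interior. We fix $0<\theta<\tau$.
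3. On $D$, the functions $f,p,y$ are $C^2$, with $f>0$ and $0<p<1$.
4. $K$ is a bounded, almost everywhere continuous density with compact support and mean zero.
5. $b=b_n\to0$ and $nb^{k+1}\to\infty$.

The hazard rate of $X$ is then $\lambda=pf/y$. The usual smoothing bias is $b^2\beta$, where

$$
\beta(t)=\int_0^t\!\!\int K(\boldsymbol u)\Big\{(\boldsymbol u^T\nabla\log y)(\boldsymbol u^T\nabla\lambda)+\tfrac12\boldsymbol u^T\nabla^2\lambda\,\boldsymbol u\Big\}(w,\boldsymbol z)\,\mathrm d\boldsymbol u\,\mathrm dw
$$

and the derivatives are taken in the covariate.

### 2.2. Adjudication by precedent

An observation with $\delta_i=1$ is called a *case*. Its *position* is $(W_i,\boldsymbol Z_i)\in\mathbb R^d$, where $d=k+1$. Let $\eta_i^\star\sim\delta_i\,\mathrm{Bern}(p(W_i,\boldsymbol Z_i))$ be the iid judgments of the perfect expert of [6]. They may be the true indicators $1_{(W_i=X_i)}$.

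**Definition 2.2 (The expert who follows precedent).** Let $0<p_0<1$. Cases are handled in the order of their indices, and each is examined with probability $p_0$, independently of everything else.

- An examined case receives $\eta_i=\eta_i^\star$. So does the first case, whether examined or not.
- Every other case receives the judgment of the earlier case whose position is closest in Euclidean distance.
- Censored observations receive $\eta_i=0$.

Following the copies backwards from a case leads to its *source*, the case where the judgment was made afresh.

Our constants come from a homogeneous version of this scheme. Let the arrival times and positions of cases form a unit-rate Poisson process on $(0,1)\times\mathbb R^d$. Insert two more cases at distance $r$, with independent uniform arrival times, and let $q(r)$ be the probability that they have the same source. Lemma A.3 shows that

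$$
q(r)\sim q_*r^{-\alpha}\quad(r\to\infty),\qquad \alpha=2p_0d, \tag{2}
$$

where $0<q_*<\infty$ depends only on $p_0$ and $d$. The mean size of the cluster of a typical case, $\chi=1+\int_{\mathbb R^d}q(|x|)\,\mathrm dx>1$, is therefore finite exactly when $p_0>1/2$.

Formula (2) explains the two thresholds. The estimator averages judgments over a thin tube around $[0,t]\times\{\boldsymbol z\}$. The function $r^{-\alpha}$ is integrable at infinity over $\mathbb R^d$ when $\alpha>d$, and along a line when $\alpha>1$.

Define $\sigma_n$ and $\kappa$ by the following table, where $v_d$ is the volume of the unit ball and $\mathrm B$ is the beta function.

| Range | $\sigma_n^2$ | $\kappa$ |
|---|---|---|
| $p_0>\frac12$ | $(nb^k)^{-1}$ | $\chi\int K^2$ |
| $p_0=\frac12$ | $(nb^k)^{-1}\log(nb^d)$ | $q_*v_d\int K^2$ |
| $\frac1{2d}<p_0<\frac12$ | $n^{-2p_0}b^{1-\alpha}$ | $q_*\mathrm B(\frac12,\frac{\alpha-1}2)\iint K(\boldsymbol u)K(\boldsymbol u')\lVert\boldsymbol u-\boldsymbol u'\rVert^{1-\alpha}\,\mathrm d\boldsymbol u\,\mathrm d\boldsymbol u'$ |
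| $p_0=\frac1{2d}$ | $n^{-2p_0}\log(1/b)$ | $2q_*$ |
| $p_0<\frac1{2d}$ | $n^{-2p_0}$ | not used |

## 3. Functional consistency

If unexamined cases are simply accepted, the estimated cumulative hazard has asymptotic bias $(1-p_0)\int_0^t\{(1-p)f/y\}(w,\boldsymbol z)\,\mathrm dw$; see Example 1 of [6]. Following precedent removes this bias.

**Theorem 3.1 (Functional consistency and exact order).** Let Assumptions 2.1 hold and let the expert follow precedent. For every $p_0\in(0,1)$,

$$
\sup_{0\le t\le\theta}\big|\mathbb F^{(n)}_\dagger(t|\boldsymbol z)-F(t|\boldsymbol z)\big|=O_P(\sigma_n+b^2)=o_P(1).
$$

If $\beta\not\equiv0$ on $[0,\theta]$, the left side is not $o_P(\sigma_n+b^2)$ along any subsequence.

**Corollary 3.2 (Best rate).** Among the bandwidths in Assumptions 2.1, the smallest order of $\sigma_n+b^2$ is

$$
\begin{cases}
n^{-2/(k+4)}, & p_0>1/2,\\
(n^{-1}\log n)^{2/(k+4)}, & p_0=1/2,\\
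n^{-4p_0/(3+\alpha)}, & 1/(2d)<p_0<1/2,\\
n^{-p_0}\sqrt{\log n}, & p_0=1/(2d),\\
n^{-p_0}, & p_0<1/(2d).
\end{cases}
$$

**Example 1 (Uniform contamination).** Take two covariates and $p\equiv0.95$, as for the uniform expert in the loan application of [6]. Given the data, each single judgment has exactly the law of a perfect judgment, so any loss is due to dependence. The thresholds are $1/6$ and $1/2$. An expert who examines one case in three lowers the rate from $n^{-1/3}$ to $n^{-4/15}$. An expert who examines one in ten lowers it to $n^{-1/10}$.

## 4. Functional weak convergence

**Theorem 4.1 (Gaussian limits).** Let Assumptions 2.1 hold, let the expert follow precedent with $p_0\ge1/(2d)$, and let $b^2=o(\sigma_n)$. Then, in $\ell^\infty([0,\theta])$,

$$
\sigma_n^{-1}\big(\Lambda^{(n)}_\dagger-\Lambda\big)(\cdot|\boldsymbol z)\overset{\mathrm D}\to\mathbb L,\qquad
\sigma_n^{-1}\big(\mathbb F^{(n)}_\dagger-F\big)(\cdot|\boldsymbol z)\overset{\mathrm D}\to\bar F(\cdot|\boldsymbol z)\,\mathbb L,
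$$

where $\mathbb L$ is a centred Gaussian process with

$$
\operatorname{Cov}(\mathbb L(s),\mathbb L(t))=\int_0^{s\wedge t}\frac{\kappa\,p(1-p)f^{\,2-(2p_0\wedge1)}+1_{(p_0>1/2)}\,p^2f\int K^2}{y^2}(w,\boldsymbol z)\,\mathrm dw .
$$

Setting $\chi=1$ in the range $p_0>1/2$ gives the covariance found in [6] for independent unbiased judgments. Below the lower threshold, the early judgments determine the error.

**Theorem 4.2 (Persistent error).** Let Assumptions 2.1 hold, let the expert follow precedent with $p_0<1/(2d)$, and let $b^2=o(n^{-p_0})$. There is a continuous process $\mathbb L$, the same for all such kernels and bandwidths, for which

$$
n^{p_0}\big(\Lambda^{(n)}_\dagger-\Lambda\big)(\cdot|\boldsymbol z)\overset{P}\to\mathbb L,\qquad
n^{p_0}\big(\mathbb F^{(n)}_\dagger-F\big)(\cdot|\boldsymbol z)\overset{P}\to\bar F(\cdot|\boldsymbol z)\,\mathbb L
$$

uniformly on $[0,\theta]$. Moreover,

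$$
\operatorname{Var}(\mathbb L(t)-\mathbb L(s))\asymp|t-s|^{2-\alpha}.
$$

If $p$ is a constant different from $1/2$, then $\mathbb L(t)$ is not Gaussian for any $t\in(0,\theta]$.

**Corollary 4.3 (Coverage of the usual intervals).** In the setting of Theorem 4.1, fix $t\in(0,\theta]$ and $\xi>0$. Consider the interval based on the variance for independent judgments,

$$
\mathbb F^{(n)}_\dagger(t|\boldsymbol z)\pm\xi\,\bar F(t|\boldsymbol z)\Big(\frac{\int K^2}{nb^k}\int_0^t\frac{pf}{y^2}(w,\boldsymbol z)\,\mathrm dw\Big)^{1/2}.
$$

If $p_0\le1/2$, its coverage tends to zero. If $p_0>1/2$, its coverage tends to

$$
2\Phi\Big(\frac{\xi}{\sqrt{1+(\chi-1)\bar c}}\Big)-1,\qquad \bar c=\frac{\int_0^t p(1-p)f/y^2\,\mathrm dw}{\int_0^t pf/y^2\,\mathrm dw},
$$

where $\Phi$ is the standard normal distribution function. This is below the nominal level.

## 5. Conclusion

Following precedent replaces the permanent bias of a partially informed expert by dependence between judgments. Once at most half of the cases are examined, this dependence changes the rate of the conditional expert Kaplan–Meier estimator. Below the fraction $1/(2k+2)$, the leading random error is unaffected by the choice of kernel and bandwidth.

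These rates concern the estimator of [6], which does not use the provenance of a judgment. They are not minimax lower bounds. If the examined cases are marked, giving their judgments weight $1/p_0$ and the copies weight zero restores independence and unbiasedness, so this information is worth recording. We have not found closed forms for $q_*$ and $\chi$, and we prove non-Gaussianity only for constant $p\ne1/2$.

## Appendix A. Lines of precedent

From now on $a=p_0$, and $c,C$ are positive constants that do not depend on $n$, positions or scales.

Let the observations arrive at the epochs of an independent unit-rate Poisson process. The cases then form a Poisson process on $(0,\infty)\times D$ with intensity $\mathrm ds\,\mu(\mathrm dx)$, where $\mu(\mathrm dx)=f(x)\,\mathrm dx$. By convexity,

$$
\mu(B(x,r))\ge cr^d\qquad(x\in D,\ r\le\operatorname{diam}D). \tag{A.1}
$$

For a case $u$, let $x_u$ be its position, $w_u$ its first coordinate, and $x_u^*$ the position of its source. Write $u\sim u'$ if the sources agree. The *reach* $R_u$ is the total length of the steps from $u$ to its source, plus $\operatorname{diam}D$ if the source is an unexamined first case.

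The Mecke formula [10, Theorem 4.4] expresses the expected sum over $m$-tuples of distinct cases as an integral, against the product intensity, of the expectation with those $m$ cases inserted. We therefore insert $m\le4$ cases at distinct positions $x_i$, with independent arrival times uniform on $(0,n_i)$. We call $n_i$ the *horizons*.

Their lines of precedent are generated by the following particle system, in which time decreases. Particle $i$ starts at $x_i$ and is initially living. It has two independent Poisson clocks on $(0,n_i)$: a move clock with intensity $(1-a)\,\mathrm ds/s$ and a stop clock with intensity $a\,\mathrm ds/s$. Each move ring $s$ carries an independent *mark* $\Xi_s$, a Poisson process with intensity $s\mu$. Let $O$ be the union of the open balls searched so far.

- At a move ring $s$, a living particle jumps to the nearest point among $\Xi_s\setminus O$ and the other living particles. The ball centred at its old position and reaching its new position is added to $O$.
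- If it lands on another particle, it is absorbed and shares that particle's source.
- If it has nowhere to jump, it stops. This counts as a step of length $\operatorname{diam}D$.
- At its largest stop ring $\rho_i$, a living particle stops.

Absorbed and stopped particles are no longer living. Stopping positions are the source positions.

To verify this description, always extend the line whose current case has the latest arrival time $s$. Previous searches have revealed that $(0,s)\times O$ is empty. Apart from the current cases, the process on $(0,s)\times(D\setminus O)$ is still Poisson. A newly found case has arrival time uniform on $(0,s)$, independently of its position. This is also the law of the next point of a Poisson process with intensity $\mathrm ds/s$, and examination splits that process into the two clocks.

In particular, $P(\rho_i\le s)=(s/n_i)^a$ for $s\le n_i$.

**Lemma A.1 (Displacement).** There is a non-increasing random function $L$ that bounds the total length of all steps at times above $s$ by $L(s)$. It is independent of the stop clocks, its law does not depend on the $x_i$, and $\|L(s)\|_j\le C_js^{-1/d}$ for every $j\ge1$. Furthermore, for $r>0$ and $M\ge1$,

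$$
P(L(\rho_1)\ge r)\le C(n_1r^d)^{-a},\qquad P(L(\rho_1\vee\rho_2)\ge r)\le C(n_1n_2r^{2d})^{-a}, \tag{A.2}
$$

$$
P(L(\rho_1\vee\rho_2)\ge r,\ \rho_1\vee\rho_2>M)\le C_rM^{-1}(n_1n_2)^{-a}. \tag{A.3}
$$

If all horizons equal $n$ and $\gamma>ad$, then

$$
\mathbb E\prod_{i\le m}\big(1\wedge L(\rho_i)/r\big)^\gamma\le C(nr^d)^{-am}. \tag{A.4}
$$

*Proof.* Condition on all clocks. At a move ring $s$, grow a ball until it hits $\Xi_s\setminus O$. The $\mu$-measure of its part outside $O$ is $(E_s/s)\wedge\mu(D\setminus O)$, where $E_s$ is standard exponential and independent of the past. Give unused move rings independent exponentials. The $E_s$ are then iid given the clocks.

After the step at time $s$, we have $\mu(O)\le V(s):=\sum_{s'\ge s}E_{s'}/s'$. By (A.1), the step has length at most $CV(s)^{1/d}$. Put

$$
L(s)=C\sum_{s'>s}V(s')^{1/d},
$$

with both sums over all move rings. The number of rings in a dyadic interval is Poisson with bounded mean. Summing over dyadic intervals gives $\|V(s)\|_j\le C_j/s$, and then the bound for $L$ by Cauchy–Schwarz.

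Hence $P(L(s)\ge r)\le C\min\{1,(sr^d)^{-3}\}$. Splitting $\rho_1$ or $\rho_1\vee\rho_2$ into dyadic ranges proves (A.2) and (A.3).

For (A.4), condition on $L$ and use Minkowski's inequality. The $m$th root of the left side is at most

$$
C\int_0^n\min\{1,(sr^d)^{-\gamma/d}\}\,s^{a-1}n^{-a}\,\mathrm ds\le C(nr^d)^{-a}.\qquad\square
$$

**Lemma A.2 (Loss of memory).** Consider a sequence of two-particle systems whose horizons tend to infinity and whose starting points converge to $x_1\ne x_2$. Suppose their densities are uniformly bounded, satisfy (A.1) on their domains with a common constant, are uniformly bounded below near $x_1$ and $x_2$, and converge locally in $L^1$ to $f_\infty$.

Then, for each $M>0$, the law of the two source positions given $\rho_1\vee\rho_2\le M$ converges in total variation. The limit depends only on $M,x_1,x_2,f_\infty$.

*Proof.* Two such sequences can be interlaced, so it suffices to prove the Cauchy property. The conditioning only deletes the stop rings above $M$.

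Fix $\varepsilon>0$, and choose $A$ with $P(L(T)\ge AT^{-1/d}/2)\le\varepsilon$ for all $T$. We use levels $T_1>\dots>T_{N+1}>M$ with $T_{l+1}<T_l/2$. Put

$$
r_l=AT_l^{-1/d},\qquad H_l=B(x_1,5r_l)\cup B(x_2,5r_l).
$$

The levels are taken so large that these two balls are disjoint and the densities are bounded below on them.

Run two systems far out in the sequence, with the same clocks and maximally coupled marks below $T_1$. The variables $L(\rho_1\wedge\rho_2)$ are tight. The expected number of mark discrepancies below $T_1$ in a fixed ball is at most $2T_1$ times the $L^1$ distance of the densities on that ball. Thus, for fixed levels and with probability at least $1-\varepsilon$, these marks agree on a ball containing every $H_l$ and every search of both systems.

Let $I_l$ be the event that, at time $T_l$ and in both systems, each particle $i$ is living and lies in $B(x_i,r_l)$, and $O\subset\bigcup_iB(x_i,r_l)$. Eventually $P(I_l^c)\le2\varepsilon$.

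Let $J_l$ be the following event for the first system.

1. Each move clock rings exactly once in $(T_l/2,T_l)$.
2. For each $i$, the mark of this ring of clock $i$ has exactly one point in $H_l$, and that point lies in $B(x_i,2r_l)\setminus B(x_i,r_l)$.
3. No mark at a time in $(T_{l+1},T_l/2]$ meets $H_l$.

Since $T_lr_l^d=A^d$, we have $P(J_l)\ge c_A>0$ whatever the levels. The event $J_l$ is independent of everything above $T_l$ and is determined by time $T_{l+1}$.

By Markov's inequality, at least $N/2$ of the $I_l$ occur with probability at least $1-4\varepsilon$. The probability that this happens while no $I_l\cap J_l$ occurs is at most $(1-c_A)^{N/2}$. Choose $N$ to make this at most $\varepsilon$. A mark below $T_{l+1}$ meets $H_l$ with probability at most $C_AT_{l+1}/T_l$. Space the levels so that these probabilities sum to at most $\varepsilon$.

Outside the exceptional events, some $I_l\cap J_l$ occurs. In both systems each particle then jumps to the point specified in item 2. After these jumps, both sets $O$ lie in $H_l$, which no subsequent mark meets. The two systems therefore make the same moves from then on. Their sources differ with probability at most $7\varepsilon$. $\square$

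Let $q_n(x,x')$ be the probability that two particles with horizons $n$, started at $x$ and $x'$, have the same source.

**Lemma A.3 (Common sources).**

1. Uniformly, $q_n(x,x')\asymp(1+n|x-x'|^d)^{-2a}$ and $q(r)\asymp(1+r^d)^{-2a}$.
2. Relation (2) holds.
3. If $x_n\neq x_n'$ both tend to an interior point $x$ of $D$, then
$$q_n(x_n,x_n')\sim q\big((nf(x))^{1/d}|x_n-x_n'|\big).$$

*Proof.* Absorption implies $L(\rho_1\vee\rho_2)\ge|x-x'|$, so (A.2) gives the upper bound.

For the lower bound, let $T=n\wedge|x-x'|^{-d}$. With probability at least $(T/n)^{2a}/2$, no stop clock rings above $T$ and $L(T)\le CT^{-1/d}$. Unless absorption has already occurred, both particles are then living at distance at most $C'T^{-1/d}$. With probability bounded below, the next ring is a move ring whose mark has no point within that distance of the moving particle. Absorption follows. The same arguments apply to $q$.

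By scaling, $q(r)$ is the absorption probability in the homogeneous system with distance one and horizons $r^d$. By (A.3), for $r^d\ge M$,

$$
r^\alpha q(r)=M^{2a}P(\text{same source}\mid\rho_1\vee\rho_2\le M)+O(1/M). \tag{A.5}
$$

Lemma A.2 shows that the first term converges for every $M$. Thus $r^\alpha q(r)$ converges, and part 1 places the limit in $(0,\infty)$.

For part 3, put $r_n=(nf(x))^{1/d}|x_n-x_n'|$ and argue along subsequences. If $r_n\to\infty$, rescale and rotate so that the starting points are fixed at distance one and the horizons are $r_n^d$. The rescaled densities tend to one locally uniformly. Hence (A.5) and Lemma A.2 give $r_n^\alpha q_n\to q_*$.

If $r_n$ is bounded, rescale to horizons one and distance $r_n$. Couple with the homogeneous system using the same starting points and clocks. All searches stay in a tight region, on which the marks agree with probability tending to one. Thus $q_n-q(r_n)\to0$, while $q(r_n)$ is bounded below. $\square$

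## Appendix B. Weak convergence

Put $\varphi(w,\boldsymbol v)=1_{(w\le\theta)}b^{-k}K((\boldsymbol v-\boldsymbol z)/b)/y(w,\boldsymbol z)$. Summing over cases that arrive before time $n$, define

$$
S_n(t)=\frac1n\sum_{w_u\le t}\varphi(x_u)\{\eta_u-p(x_u)\}=N_n(t)+G_n(t),
$$

where $N_n$ contains the differences $\eta_u-p(x_u^*)$ and $G_n$ the differences $p(x_u^*)-p(x_u)$.

Let $\mathcal G$ be generated by all $(W_i,\delta_i,\boldsymbol Z_i)$, arrival times and examination indicators. Grouping cases by their source $r$ gives

$$
N_n(t)=\sum_r\zeta_r\,\omega_r(t),\qquad \zeta_r=\eta_r^\star-p(x_r).
$$

The $\omega_r$ are non-negative, non-decreasing and $\mathcal G$-measurable. Given $\mathcal G$, the $\zeta_r$ are independent and centred.

We use the dyadic scales $\ell=2^j\ell_0\le2\operatorname{diam}D$, where $\ell_0=n^{-1/d}$ and $j\ge0$. A length *has scale* $\ell$ if it lies in $(\ell/2,\ell]$, or in $[0,\ell_0]$ when $\ell=\ell_0$. Put

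$$
\nu(r)=\min\{b^{-k}r^d,r\},\qquad e_\ell=\nu(\ell)(n\ell^d)^{-2a}.
$$

Then $\int_{B(x,r)}\varphi\,\mathrm d\mu\le C\nu(r)$ and $\varphi/n\le C\nu(\ell_0)$. The terms $e_\ell$ are proportional to $\ell^{d-\alpha}$ below $b$ and to $\ell^{1-\alpha}$ above $b$. Summing them and using Lemma A.3 gives

$$
\Psi_n(x):=\frac{\varphi(x)}n+\int\varphi(x')q_n(x,x')\,\mu(\mathrm dx')\le C\sum_\ell e_\ell\asymp\sigma_n^2. \tag{B.1}
$$

We also have $(nb^k)^{-1}=O(\sigma_n^2)$, with $o$ in place of $O$ if $a\le1/2$. If $\alpha\ge1$, then $n^{-a}=o(\sigma_n)$.

Finally, for independent centred $\zeta_r\in[-1,1]$ and deterministic, non-negative, non-decreasing $\omega_r$,

$$
\Big\|\sup_{t\le\theta}\Big|\sum_r\zeta_r\omega_r(t)\Big|\Big\|_4\le C\Big(\sum_r\omega_r(\theta)^2\Big)^{1/2}. \tag{B.2}
$$

Indeed, the increments are sub-Gaussian, with variance parameter bounded by the corresponding increment of $\sum_r\omega_r^2$. After normalization, the covering numbers are therefore $O(\varepsilon^{-2})$. The entropy integral bound [13, Corollary 2.2.5] gives (B.2).

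**Lemma B.1 (Linearization).** Suppose $S_n=\sigma_nS_n'+o_P(\sigma_n+b^2)$ uniformly, where $S_n'$ converges weakly to a continuous process. Then, uniformly on $[0,\theta]$,

$$
\Lambda_\dagger^{(n)}-\Lambda=S_n+M_n+b^2\beta+o_P(\sigma_n+b^2),
$$

$$
\mathbb F_\dagger^{(n)}-F=\bar F\,(\Lambda_\dagger^{(n)}-\Lambda)+o_P(\sigma_n+b^2).
$$

Here $M_n$ is $\mathcal G$-measurable, and $\sqrt{nb^k}M_n$ converges weakly to a centred Gaussian martingale with variance $\int K^2\int_0^t(p^2f/y^2)(w,\boldsymbol z)\,\mathrm dw$.

*Proof.* The monotone process $y_n(w)=n^{-1}\sum_{i\le n}K_i1_{(W_i\ge w)}$ converges uniformly in probability to $y(w,\boldsymbol z)>0$. The counting process $\delta_i1_{(W_i\le\cdot)}$ has intensity $1_{(W_i\ge w)}(f/y)(w,\boldsymbol Z_i)$. On $\{y_n(\theta)>0\}$, replacing $\eta_i$ by $\delta_ip(W_i,\boldsymbol Z_i)$ in the estimator therefore gives

$$
\Lambda(t|\boldsymbol z)+M_n(t)+\int_0^t\frac{n^{-1}\sum_iK_i1_{(W_i\ge w)}\{\lambda(w,\boldsymbol Z_i)-\lambda(w,\boldsymbol z)\}}{y_n(w)}\,\mathrm dw,
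$$

where $M_n$ is a martingale.

The predictable variation of $\sqrt{nb^k}M_n$ converges to the stated continuous function, and its possible jump sizes are uniformly $O_P((nb^k)^{-1/2})$. These are the conditions of Rebolledo's theorem [2, Theorem II.5.1]. The numerator in the last integral has mean $b^2y(w,\boldsymbol z)\beta'(w)+o(b^2)$ and standard deviation $O(b(nb^k)^{-1/2})$, uniformly in $w$. That integral is thus $b^2\beta+o_P(\sigma_n+b^2)$.

The rest of the estimator is $\int_0^t(y/y_n)\,\mathrm d\tilde S_n$, where $\tilde S_n$ is $S_n$ computed from the first $n$ observations. The Poisson sample size is independent of the observations and differs from $n$ by $O(\sqrt n)$ in mean. Hence $\mathbb E\|\tilde S_n-S_n\|_\infty=O(n^{-1/2})=o(\sigma_n)$.

The function $y/y_n-1$ tends uniformly to zero and has total variation $O_P(1)$. Approximating $S_n'$ by step functions on fixed grids and integrating by parts shows that $\int(y/y_n-1)\,\mathrm d\tilde S_n=o_P(\sigma_n+b^2)$.

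Finally, the largest jump of $\Lambda_\dagger^{(n)}$ is $O_P((nb^k)^{-1})$, so $-\log(1-\mathbb F_\dagger^{(n)})=\Lambda_\dagger^{(n)}+O_P((nb^k)^{-1})$. Expanding the exponential completes the proof. $\square$

**Lemma B.2 (Distant sources cause negligible bias).** If $\alpha\ge1$, then $\|G_n\|_\infty=o_P(\sigma_n+b^2)$.

*Proof.* If $\alpha<2$, then (A.4) with $m=\gamma=r=1$ gives $\mathbb E\|G_n\|_\infty\le Cn^{-a}=o(\sigma_n)$.

Let $\alpha\ge2$ and fix a small $\varepsilon>0$. By (A.2), cases with reach above $\varepsilon/2$ have total weight $O_P(n^{-a})$. For $\ell\le\varepsilon$, let $G^\ell$ be the contribution of cases whose reach has scale $\ell$. The summand of $u$ in $G^\ell$ is at most $C\ell\varphi(x_u)/n$ in absolute value, and is determined by the cases within distance $\ell$ of $x_u$.

*Fluctuations.* Partition space into cubes of side $\ell$. The cubes fall into a bounded number of classes, within each of which their contributions are independent.

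Two inserted cases in one cube both contribute with probability at most $Cq_n(x,x')$. For $\ell=\ell_0$ this holds because $q_n\ge c$. For larger $\ell$, either one particle is absorbed or $L(\rho_1\vee\rho_2)>\ell/2$, and (A.2) and Lemma A.3 apply.

Split the summands by sign, symmetrize within each class, and apply (B.2) and (B.1). This gives $\mathbb E\|G^\ell-\mathbb EG^\ell\|_\infty\le C\ell\sigma_n$. The sum over $\ell\le\varepsilon$ is at most $C\varepsilon\sigma_n$.

*Means.* Insert a case at $x$ with $B(x,\ell)\subset D$. Consider a line $(s_0,x_0),\dots,(s_m,x_m)$ with $x_0=x$ and decreasing times, ending at an examined case. By the Mecke formula its density is

$$
h=n^{-1}a(1-a)^m\,\mathrm e^{-\mathcal E}\prod_{i=1}^mf(x_i).
$$

Here $\mathcal E$ is the $\mathrm ds\otimes\mu$ measure of $\bigcup_i(0,s_{i-1})\times B(x_{i-1},|x_i-x_{i-1}|)$, and this union must contain no point of the line.

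Reflection through $x$ preserves this constraint and the reach, and reverses $x_m-x$. Since $\log f$ is Lipschitz, a line of reach at most $\ell$ and its reflection satisfy

$$
|h-h'|\le C\ell\,\{m+(\mathcal E\wedge\mathcal E')\}(h+h').
$$

Taylor expansion of $p$ now gives

$$
\big|\mathbb E[p(x^*)-p(x);\,R\text{ has scale }\ell]\big|\le C\ell^2\,\mathbb E[1+m+\mathcal E;\,R\text{ has scale }\ell].
$$

The variable $m+\mathcal E$ is at most $\sum_{s>\rho_1}(1+E_s)$, a geometric sum with an exponential tail. Truncating it at $C\log n$ and using (A.2) bounds the right side by $C\ell^2(n\ell^d)^{-a}\log n$.

Points of $\operatorname{supp}\varphi$ with $B(x,\ell)\not\subset D$ have first coordinate at most $\ell$. They contribute at most $C\ell^2(n\ell^d)^{-a}$ without any cancellation. Hence

$$
\sum_{\ell\le\varepsilon}\|\mathbb EG^\ell\|_\infty\le Cn^{-\min(a,2/d)}\log^2n .
$$

On the other hand, $\sigma_n+b^2\ge cn^{-e}$ for every admissible $b$, where $e=2/(k+4)$ if $a\ge1/2$ and $e=4a/(3+\alpha)$ otherwise. In both cases $e<\min(a,2/d)$. Letting $\varepsilon\to0$ proves the lemma. $\square$

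**Lemma B.3 (Law of large numbers for clusters).** Let $\alpha\ge1$, and put

$$
U_n(t)=n^{-2}\sum_{u\sim u'}\varphi(x_u)\varphi(x_{u'})1_{(w_u\le t)},
$$

including the terms $u=u'$. Then, for $t\le\theta$,

$$
\sigma_n^{-2}U_n(t)\overset P\to\kappa\int_0^t\frac{f^{\,2-(2a\wedge1)}}{y^2}(w,\boldsymbol z)\,\mathrm dw .
$$

*Proof.* *The mean.* We have $\mathbb EU_n(t)=\int_{w\le t}\varphi\Psi_n\,\mathrm d\mu$. Take $x=(w,\boldsymbol z+b\boldsymbol u)$, where $0<w<\theta$ and $K$ is continuous at $\boldsymbol u$.

Distances above any fixed $\varepsilon$ contribute $O(n^{-2a})=o(\sigma_n^2)$ to $\Psi_n(x)$. By Lemma A.3, we may therefore freeze $f$ and $y$ at $(w,\boldsymbol z)$ and replace $q_n$ by $q((nf)^{1/d}|x-x'|)$. The limit of $y\Psi_n(x)/(\sigma_n^2f^{1-(2a\wedge1)})$ is then as follows.

- If $\alpha>d$, rescaling $x'-x$ by $(nf)^{1/d}$ gives $\chi K(\boldsymbol u)$.
- If $\alpha=d$, radial integration of (2) between $n^{-1/d}$ and $b$ gives $q_*v_dK(\boldsymbol u)$.
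- If $1<\alpha<d$, rescaling by $1/b$ and dominated convergence give
$$q_*\int\!\!\int_{\mathbb R}K(\boldsymbol u')\big(r^2+|\boldsymbol u-\boldsymbol u'|^2\big)^{-\alpha/2}\,\mathrm dr\,\mathrm d\boldsymbol u'.$$
- If $\alpha=1$, integration of $|w-w'|^{-1}$ between $b$ and $\varepsilon$, on both sides of $w$, gives $2q_*$.

In each case, integration against $K(\boldsymbol u)$ gives $\kappa$. By (B.1) and dominated convergence, $\sigma_n^{-2}\mathbb EU_n(t)$ has the stated limit.

*One cube.* Let $U^\ell$ be the contribution of pairs whose distance has scale $\ell$, so that $\mathbb EU^\ell\le Ce_\ell$. If $\alpha>1$, fix $A_0\ge1$ and discard the scales above $A_0b$. Their total mean is at most $CA_0^{1-\alpha}\sigma_n^2$. If $\alpha=1$, keep all scales. For every retained scale,

$$
\nu(r)\le C_{A_0}\,\nu(\ell)(r/\ell)^\gamma\qquad(r\le\ell), \tag{B.3}
$$

with $\gamma=d$ if $\alpha>1$ and $\gamma=1$ if $\alpha=1$. In both cases $\gamma>ad$.

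For a cube $Q$ of side $\ell$, let $U^{\ell,Q}$ be the part of $U^\ell$ with $x_u\in Q$. Put $h_\ell=\nu(\ell)(n\ell^d)^{-a}$. We claim that

$$
\mathbb E(U^{\ell,Q})^2\le C_{A_0}h_\ell^4. \tag{B.4}
$$

Expand the square, and consider the terms involving $m\le4$ distinct cases. All lie within distance $\ell$ of $Q$. Each repeated factor costs at most $C\nu(\ell_0)\le C_{A_0}h_\ell$, by (B.3). If $\ell=\ell_0$, each distinct case costs $C\nu(\ell_0)$, which proves the claim.

If $\ell>\ell_0$, every one of the $m$ cases shares its source with another at distance above $\ell/2$. In the particle system, absorptions form a forest. If particle $i$ is absorbed by $j$, then $|x_i-x_j|\le L(\rho_i)$. If $i$ is never absorbed, its partner's line joins it at a time above $\rho_i$, so $L(\rho_i)>\ell/2$.

The joint law of $L$ and the $\rho_i$ does not depend on the positions. We may therefore sum over forests and integrate the positions, leaves first, inside the expectation. The result is at most

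$$
C\,\mathbb E\prod_{i\le m}\nu(L(\rho_i)\wedge\ell)\le C_{A_0}h_\ell^m,
$$

by (B.3) and (A.4). This proves (B.4).

*Summation.* Fix $A\ge1$. Let $\tilde U^\ell$ retain only the pairs whose lines meet after steps of total length at most $A\ell$. By (A.2), $\mathbb E(U^\ell-\tilde U^\ell)\le CA^{-\alpha}e_\ell$.

The contribution of a cube to $\tilde U^\ell$ depends only on cases within distance $CA\ell$ of it. At most $C/\nu(\ell)$ cubes meet $\operatorname{supp}\varphi$. Thus

$$
\operatorname{Var}\tilde U^\ell\le C_{A,A_0}\,h_\ell^4/\nu(\ell)\le C_{A,A_0}\,\ell\,e_\ell^2,
$$

and consequently

$$
\mathbb E|U^\ell-\mathbb EU^\ell|\le\big(CA^{-\alpha}+C_{A,A_0}\ell^{1/2}\big)e_\ell .
$$

Scales above any fixed $\varepsilon$ contribute $o(\sigma_n^2)$ to $\sum_\ell e_\ell$, so $\sum_\ell\ell^{1/2}e_\ell=o(\sigma_n^2)$. Sum over the retained scales, let $n\to\infty$, and then let $A,A_0\to\infty$. $\square$

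**Proof of Theorem 4.1.** The conditional covariance of $N_n(s)$ and $N_n(t)$ given $\mathcal G$ is

$$
\sum_rp(x_r)(1-p(x_r))\,\omega_r(s)\,\omega_r(t).
$$

Cases with reach above $\varepsilon$ have total weight $O_P(n^{-a})=o_P(\sigma_n)$, and $\max_r\omega_r(\theta)\le U_n(\theta)^{1/2}=O_P(\sigma_n)$. Deleting these cases therefore changes the covariance and $U_n$ by $o_P(\sigma_n^2)$.

Every remaining case lies within $\varepsilon$ of its source. Applying Lemma B.3 on a fine time grid and letting $\varepsilon\to0$ shows that the conditional covariance, divided by $\sigma_n^2$, tends in probability to

$$
\kappa\int_0^{s\wedge t}\frac{p(1-p)f^{\,2-(2a\wedge1)}}{y^2}(w,\boldsymbol z)\,\mathrm dw .
$$

The squared weight of any remaining cluster is bounded by the increment of $U_n$ over an interval of length $2\varepsilon$. Hence $\max_r\omega_r(\theta)=o_P(\sigma_n)$. Lindeberg's theorem, applied conditionally on $\mathcal G$, gives the finite-dimensional limits of $N_n/\sigma_n$. Since the conditional limit law is non-random, $N_n/\sigma_n$ is asymptotically independent of $\sqrt{nb^k}M_n$.

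For tightness, partition $[0,\theta]$ into intervals $I$, and write $U_n(I)$ for the increment of $U_n$. By (B.2), the conditional probability that $N_n$ oscillates by more than $\varepsilon\sigma_n$ on some $I$ is at most

$$
C\varepsilon^{-4}\sum_I\big(U_n(I)/\sigma_n^2\big)^2 .
$$

By Lemma B.3, the sum converges in probability to a number bounded by $C$ times the mesh. Thus $N_n/\sigma_n$ converges weakly to a continuous Gaussian process.

Lemmas B.1 and B.2 now give the theorem. The term $M_n/\sigma_n$ contributes only when $a>1/2$. $\square$

**Proof of Theorem 4.2.** Here $\alpha<1$ and $\sigma_n=n^{-a}$.

*Removing short lines.* Let $\psi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\varepsilon]$ and one on $[2\varepsilon,\infty)$. Define $S_n^\varepsilon$ by inserting the factor $\psi(|x_u^*-x_u|)$ into $S_n$. Split $S_n-S_n^\varepsilon$ as we split $S_n$ into $N_n$ and $G_n$.

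By (B.2), the expected squared supremum of the first part is at most $C\sum_{\ell\le8\varepsilon}e_\ell\le Cn^{-2a}\varepsilon^{1-\alpha}$ for large $n$.

The second part is bounded by $Cn^{-1}\sum_u\varphi(x_u)(\varepsilon\wedge R_u)$. In its second moment, pairs with a common source contribute at most $C\varepsilon^2n^{-2a}$, by (B.1). For other pairs $R_i\le L(\rho_i)$, so (A.4) with $\gamma=1$ gives $Cn^{-2a}\varepsilon^{2-\alpha}$. Hence

$$
\limsup_n\,\mathbb E\|n^a(S_n-S_n^\varepsilon)\|_\infty^2\le C\varepsilon^{1-\alpha}. \tag{B.5}
$$

*Convergence for long lines.* Write $n^aS_n^\varepsilon=A_n-A_n'$, where the non-decreasing processes $A_n$ and $A_n'$ contain $\eta_u$ and $p(x_u)$, respectively. We treat $A_n$; the argument for $A_n'$ is the same.

For $n\le n'$, the diagonal terms of $\mathbb E[A_n(t)A_{n'}(t)]$ total at most $C_\varepsilon(n')^{a-1}b_{n'}^{-k}\le C_\varepsilon(n')^{a-1/d}\to0$. The other terms give

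$$
\iint_{w_1,w_2\le t}\varphi_n(x_1)\varphi_{n'}(x_2)\,(nn')^a\,\mathbb E[\Theta]\,\mu(\mathrm dx_1)\mu(\mathrm dx_2),
$$

where the particles have horizons $n,n'$ and

$$
\Theta=\prod_{i=1}^2\psi(|x_i^*-x_i|)\,\Big\{p(x_1^*)p(x_2^*)+1_{(x_1^*=x_2^*)}\,p(x_1^*)(1-p(x_1^*))\Big\}.
$$

If $\Theta\ne0$, then $L(\rho_1\vee\rho_2)\ge\varepsilon\wedge|x_1-x_2|$. Thus (A.2) gives the bound $(nn')^a\mathbb E\Theta\le C_\varepsilon|w_1-w_2|^{-\alpha}$, which is integrable.

Substitute $x_1=(w_1,\boldsymbol z+b_n\boldsymbol u_1)$ and $x_2=(w_2,\boldsymbol z+b_{n'}\boldsymbol u_2)$, with distinct $w_1,w_2>0$. By (A.3),

$$
(nn')^a\,\mathbb E\Theta=M^{2a}\,\mathbb E[\Theta\mid\rho_1\vee\rho_2\le M]+O(1/M).
$$

Lemma A.2 shows that this converges as $n,n'\to\infty$, to a limit depending on neither $\boldsymbol u_1,\boldsymbol u_2$ nor the bandwidths. By dominated convergence, $\mathbb E[A_n(t)A_{n'}(t)]$ converges. Its limit is unchanged if the two factors use different kernels and bandwidths. So $A_n(t)$ converges in $L^2$ to a limit $A(t)$ common to all these choices.

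The same bound gives $\mathbb E(A(t)-A(s))^2\le C_\varepsilon|t-s|^{2-\alpha}$. Since $2-\alpha>1$, Kolmogorov's criterion provides a continuous version of $A$. Monotonicity makes the convergence uniform in probability.

By (B.5), $n^aS_n$ converges to a continuous process $\mathbb L$, pointwise in $L^2$ and uniformly in probability. Lemma B.1 transfers the convergence to the estimators.

*Increments.* The second moment of $S_n(t)-S_n(s)$ is at most

$$
\frac{C}{nb^k}+C\iint_{w_1,w_2\in(s,t]}\varphi(x_1)\varphi(x_2)\{q_n(x_1,x_2)+n^{-2a}\}\,\mu(\mathrm dx_1)\mu(\mathrm dx_2),
$$

where the term $n^{-2a}$ comes from $G_n$ and (A.4), as above. Its variance is at least its mean conditional variance given $\mathcal G$, and hence at least $c\iint\varphi\varphi\,q_n\,\mathrm d\mu\,\mathrm d\mu$ over the same region. Lemma A.3 and $L^2$ convergence give the order $|t-s|^{2-\alpha}$.

*Non-Gaussianity.* If $p$ is constant, then $G_n=0$, and the $\zeta_r$, indexed by case number, are iid and independent of $\mathcal G$. By orthogonality, $(n^a\omega_r(t))_r$ converges in $L^2(\Omega;\ell^2)$ to a non-negative sequence $(\omega_r^\infty)$, and $\mathbb L(t)=\sum_r\zeta_r\omega_r^\infty$. This sequence is not almost surely zero, since $\operatorname{Var}\mathbb L(t)>0$.

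The partial sums are conditional expectations of $\mathbb L(t)$. If $\mathbb L(t)$ were Gaussian, they would converge in $L^3$, giving

$$
\mathbb E\,\mathbb L(t)^3=p(1-p)(1-2p)\sum_r\mathbb E(\omega_r^\infty)^3\ne0 .
$$

This is impossible for a centred Gaussian variable. $\square$

**Proof of Corollary 4.3.** For $a>1/2$, the ratio of the variance in Theorem 4.1 to the variance used in the interval is $1+(\chi-1)\bar c$. For $a\le1/2$, the width is $o(\sigma_n)$ and the limit law is a non-degenerate normal. $\square$

## Appendix C. Functional consistency

**Proof of Theorem 3.1.** The arguments in Appendix B verify the hypothesis of Lemma B.1 without using $b^2=o(\sigma_n)$. Therefore

$$
\mathbb F_\dagger^{(n)}-F=\bar F\,(\sigma_n\mathbb L_n+b^2\beta)+o_P(\sigma_n+b^2),\qquad\mathbb L_n\overset{\mathrm D}\to\mathbb L,
$$

which gives the upper bound.

Every subsequence has a further subsequence along which $\sigma_n/(\sigma_n+b^2)\to\vartheta\in[0,1]$. The normalized error then converges weakly to $\bar F\{\vartheta\mathbb L+(1-\vartheta)\beta\}$. Since $\operatorname{Var}\mathbb L(\theta)>0$ and $\beta\not\equiv0$, this limit is not almost surely zero. $\square$

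**Proof of Corollary 3.2.** In each row of the table in Section 2.2, balancing $b^2$ against $\sigma_n$ minimizes the order of their sum and gives the stated rate. The resulting bandwidth is at least of order $n^{-1/(k+4)}$, so it satisfies $nb^{k+1}\to\infty$. $\square$
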